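# A short proof of the regions of attraction for rank-one gradient flow dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Mohammadi, Razaviyayn, and Jovanović determined the region of attraction of every minimizer of the rank-one matrix approximation problem under gradient flow. We give a short, self-contained proof of their theorem. Along a trajectory that has positive overlap with a minimizer on its invariant manifold, the excess loss is at most the derivative of a function that is bounded above, so it must tend to zero. The proof needs no reduction to a symmetric problem, no eigenvalue computation, no explicit solution, and no theorem from stability theory. It also gives a bound on the loss that does not involve the spectral gap, and it extends to a repeated principal singular value.**

## I. Introduction

Factorized models are used throughout machine learning, from matrix completion [1] to linear neural networks [2]. Their loss functions are non-convex and have continua of minimizers, so the initialization determines which minimizer a gradient method finds, if it finds one at all [3]. For the rank-one approximation of a rectangular matrix, Mohammadi, Razaviyayn, and Jovanović [4, Theorem 4] described this dependence exactly. They rewrite the gradient flow on each invariant manifold as the flow for an auxiliary symmetric matrix and identify the leading eigenpair of that matrix. They then construct a maximal Lyapunov function and apply a theorem of Vannelli and Vidyasagar [5].

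The shortest alternative that we know replaces the Lyapunov function with an explicit solution. Such formulas are classical for Oja's flow [6]. They were obtained for two-factor models in [7], [8]; see [9, Proposition 1] for a recent account and [10] for a related change of variables in the symmetric problem. This route still passes through the auxiliary matrix and its spectrum. Among other related results, [11] classifies the limits of balanced trajectories of deep linear networks with a one-neuron layer, and [12] gives sufficient conditions for convergence in discrete time.

In this paper, we prove the theorem of [4] directly. Besides the loss, we differentiate only the squared norms of the two factors and the overlap (inner product) of the state with a minimizer. The resulting conservation law is known [4], [13]. The equation for the overlap appears in the proofs of [4, Lemmas 1 and 4], and the preservation of its sign is also used in [11]. Logarithmic Lyapunov functions and gap-free estimates have precedents in principal component analysis [14], [15], and bounding a decreasing loss by its time average is standard for convex gradient flows. Our contribution, which we have not seen elsewhere, is the observation that the computation behind the conservation law, combined with the overlap equation, already bounds the integral of the excess loss.

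The paper is organized as follows. Section II describes the problem and its minimizers. Section III proves the theorem. Section IV derives stability and almost everywhere convergence, and treats repeated singular values and the symmetric problem. Section V compares the argument with the earlier ones.

## II. Problem formulation

For a nonzero matrix $M\in\mathbb{R}^{m\times n}$, the problem

$$\underset{x\in\mathbb{R}^m,\;y\in\mathbb{R}^n}{\text{minimize}}\quad \tfrac12\,\|xy^T-M\|_F^2 \tag{P}$$

has the gradient flow dynamics

$$\dot x = My-\|y\|^2x,\qquad \dot y = M^Tx-\|x\|^2y. \tag{1}$$

We write $z=(x,y)\in\mathbb{R}^{m+n}$. The region of attraction of a point consists of the initial conditions whose trajectories converge to it. Let $\sigma_1>0$ be the largest singular value of $M$, with unit singular vectors $u_1$ and $v_1$. We make the same assumption as [4].

*Assumption 1:* The singular value $\sigma_1$ is simple.

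Up to an additive constant, twice the objective in (P) equals the *excess loss*

$$\begin{aligned}E(z)&:=\|x\|^2\|y\|^2-2x^TMy+\sigma_1^2\\ &\;=\big(\|x\|\|y\|-\sigma_1\big)^2+2\big(\sigma_1\|x\|\|y\|-x^TMy\big).\end{aligned} \tag{2}$$

Both terms in the second line are nonnegative. They vanish together exactly when $\|x\|\|y\|=\sigma_1$ and $(x/\|x\|,\,y/\|y\|)$ is a pair of singular vectors for $\sigma_1$. Thus, the minimizers $z^\star=(p,q)$ of (P) are the zeros of $E$, and they satisfy

$$\|p\|\|q\|=\sigma_1,\qquad Mq=\|q\|^2p,\qquad M^Tp=\|p\|^2q. \tag{3}$$

Under Assumption 1, they are the points $(\sigma_1u_1/c,\;cv_1)$ with $c\neq0$. For $b\in\mathbb{R}$, such a point belongs to

$$\mathcal S_b:=\{(x,y)\;|\;\|x\|^2-\|y\|^2=b\}$$

if and only if $\sigma_1^2/c^2-c^2=b$, that is,

$$c^2=\tfrac12\Big(\sqrt{b^2+4\sigma_1^2}-b\Big). \tag{4}$$

Hence $\mathcal S_b$ contains exactly two minimizers. We denote them by $\pm z_b^\star$, where $z_b^\star$ corresponds to $c>0$.

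## III. Gradient flow dynamics: general case

We first confine each trajectory to a bounded part of one set $\mathcal S_b$. We then derive two scalar identities and obtain the regions of attraction by integrating them.

### A. Invariant manifolds

*Lemma 1:* Along every solution of (1), $E$ is nonincreasing and $\|x\|^2-\|y\|^2$ is constant. The solution exists for all $t\ge0$ and is bounded.

*Proof:* Since (1) is the gradient flow of $E/2$, we have $\dot E=-2\|\dot z\|^2\le0$. By (1), both $\|x\|^2$ and $\|y\|^2$ have derivative $2x^TMy-2\|x\|^2\|y\|^2$. In terms of $E$,

$$\frac{\mathrm d}{\mathrm dt}\|x\|^2=\frac{\mathrm d}{\mathrm dt}\|y\|^2=\sigma_1^2-\|x\|^2\|y\|^2-E. \tag{5}$$

Thus, $\|x\|^2-\|y\|^2$ equals a constant $b$. Because $E$ does not increase, (2) shows that $\|x\|\|y\|$ is bounded. So is $\|z\|^4=b^2+4\|x\|^2\|y\|^2$, which also rules out a finite escape time. ■

### B. Two scalar identities

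Let a trajectory $z=(x,y)$ and a minimizer $z^\star=(p,q)$ lie in the same set $\mathcal S_b$. Define

$$g:=\|p\|^2-\|x\|^2=\|q\|^2-\|y\|^2,\qquad h:=z^Tz^\star,\qquad \rho:=\|z^\star\|^2.$$

The two expressions for $g$ agree because both points belong to $\mathcal S_b$.

*Lemma 2:* The functions $g$ and $h$ satisfy

$$\dot h=gh,\qquad \dot g+\rho g=E+g^2. \tag{6}$$

In particular, $h(t)=h(0)\exp\big(\int_0^tg\,\mathrm ds\big)$ has the same sign as $h(0)$.

*Proof:* By (1) and (3),

$$\dot h=p^T\dot x+q^T\dot y=\big(\|q\|^2-\|y\|^2\big)\,p^Tx+\big(\|p\|^2-\|x\|^2\big)\,q^Ty=gh.$$

By (5) and (3),

$$\dot g=E+\big(\|p\|^2-g\big)\big(\|q\|^2-g\big)-\sigma_1^2=E-\rho g+g^2.\qquad■$$

### C. Regions of attraction

The following result is [4, Theorem 4]. It is stated there in the orthogonal coordinates that make $M$ diagonal.

*Theorem 1:* Let Assumption 1 hold and let $b\in\mathbb{R}$. The regions of attraction of $z_b^\star$ and $-z_b^\star$ under (1) are, respectively,

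$$\mathcal H_b^+=\{z\in\mathcal S_b\;|\;z^Tz_b^\star>0\},\qquad \mathcal H_b^-=\{z\in\mathcal S_b\;|\;z^Tz_b^\star<0\}.$$

*Proof:* Let $z^\star$ be either of $\pm z_b^\star$. If $z(t)\to z^\star$, then $z(0)\in\mathcal S_b$ by Lemma 1. Moreover, $h(t)\to\rho>0$, so $h(0)>0$ by Lemma 2.

Conversely, let $z(0)\in\mathcal S_b$ and $h(0)>0$. Then $h$ stays positive, and (6) gives $E\le\dot g+\rho\,\dot h/h$. Since $E$ is nonincreasing,

$$t\,E(z(t))\;\le\;\int_0^tE(z(s))\,\mathrm ds\;\le\;\Big[\,g+\rho\log h\,\Big]_0^t. \tag{7}$$

The trajectory is bounded, so the right-hand side is bounded above and $E(z(t))\to0$. Every limit point of the trajectory is therefore a minimizer in $\mathcal S_b$, that is, $z^\star$ or $-z^\star$. Positivity of $h$ excludes $-z^\star$. A bounded trajectory with only one limit point converges to it, so $z(t)\to z^\star$. ■

## IV. Consequences and extensions

The proof of Theorem 1 is complete and does not depend on this section. Here we recover the other global conclusions of [4] and remove Assumption 1.

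### A. Stability and global convergence

For a minimizer $z^\star$ and a point $z$ with $z^Tz^\star>0$, let

$$\Phi(z,z^\star):=\frac{\|z\|^2-\|z^\star\|^2}{2}-\|z^\star\|^2\log\frac{z^Tz^\star}{\|z^\star\|^2}.$$

*Corollary 1:* Under Assumption 1, every trajectory in the region of attraction of a minimizer $z^\star$ satisfies

$$t\,E(z(t))+\tfrac12\|z(t)-z^\star\|^2\;\le\;\Phi(z(0),z^\star),\qquad t\ge0. \tag{8}$$

Moreover, every minimizer is Lyapunov stable, and almost every initial condition is attracted to a minimizer.

*Proof:* Since $2g=\rho-\|z\|^2$, the right-hand side of (7) equals $\Phi(z(0),z^\star)-\Phi(z(t),z^\star)$. The inequality $\log s\le s-1$ gives $\Phi(z,z^\star)\ge\frac12\|z-z^\star\|^2$, and (8) follows.

Next, set $\pi(z):=z_b^\star$ with $b=\|x\|^2-\|y\|^2$. By (4), the map $\pi$ is real analytic on $\mathbb{R}^{m+n}$. Any $z(0)$ near a given minimizer $z_b^\star$ has positive overlap with $\pi(z(0))$, so (8) yields

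$$\sup_{t\ge0}\|z(t)-z_b^\star\|\le\sqrt{2\Phi\big(z(0),\pi(z(0))\big)}+\|\pi(z(0))-z_b^\star\|.$$

Both terms tend to zero as $z(0)\to z_b^\star$. This proves stability of $z_b^\star$, and the symmetry $z\mapsto-z$ of (1) gives stability of $-z_b^\star$.

Finally, by Theorem 1, the initial conditions that are not attracted to a minimizer are the zeros of $z^T\pi(z)$. This function is positive at each $z_b^\star$. A real analytic function on $\mathbb{R}^{m+n}$ that is not identically zero vanishes only on a set of Lebesgue measure zero [16]. ■

The right-hand side of (8) depends on $M$ only through $z^\star$. In particular, it does not involve the gap between the two largest singular values.

### B. Repeated principal singular value

Assumption 1 was used only to list the minimizers in $\mathcal S_b$. Equation (3), both lemmas, and (7) hold without it.

*Corollary 2:* Let $M\ne0$ be arbitrary, and let $\Pi$ be the orthogonal projection onto the span of the minimizers in $\mathcal S_b$. The region of attraction of a minimizer $z^\star\in\mathcal S_b$ consists of the points $z\in\mathcal S_b$ for which $\Pi z$ is a positive multiple of $z^\star$.

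*Proof:* By Lemma 1, it suffices to consider trajectories in $\mathcal S_b$. The relations $\|p\|\|q\|=\sigma_1$ and $\|p\|^2-\|q\|^2=b$ determine $\|p\|$ and $\|q\|$. All minimizers in $\mathcal S_b$ therefore have the same norm and define the same function $g$. Applying Lemma 2 to each of them gives

$$\Pi z(t)=\exp\Big(\int_0^tg\,\mathrm ds\Big)\,\Pi z(0).$$

Thus, $z(t)\to z^\star$ forces $\Pi z(0)$ to be a positive multiple of $z^\star$. Conversely, this condition implies $h(0)>0$, so by (7) every limit point $\bar z$ of the bounded trajectory is a minimizer in $\mathcal S_b$. Then $\bar z=\Pi\bar z$ is a nonnegative multiple of $z^\star$ with the same norm, and hence $\bar z=z^\star$. ■

### C. Symmetric case

Let $W=W^T$ have a simple largest eigenvalue $\lambda_1>0$, and let $z^\star$ be a corresponding eigenvector with $\|z^\star\|^2=\lambda_1$. The system $\dot z=Wz-\|z\|^2z$ is the gradient flow of $E/4$, where now

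$$E(z):=\big(\|z\|^2-\lambda_1\big)^2+2\big(\lambda_1\|z\|^2-z^TWz\big).$$

This function is nonnegative, has bounded sublevel sets, and vanishes only at $\pm z^\star$. For $g:=\lambda_1-\|z\|^2$ and $h:=z^Tz^\star$, we have

$$\dot h=gh,\qquad \dot g=E+\|z\|^4-\lambda_1^2=E-2\lambda_1g+g^2.$$

These are the identities (6) with $2\lambda_1$ in place of $\rho$. The argument for Theorem 1 then shows that the region of attraction of $z^\star$ is the half space $\{z\,|\,z^Tz^\star>0\}$, which is [4, Theorem 2].

## V. Concluding remarks

Both earlier routes to Theorem 1 begin with the conservation law and the description of the minimizers, as ours does. They go on to rewrite (1) on $\mathcal S_b$ as a symmetric flow for

$$W_b=\begin{bmatrix}bI_m&2M\\2M^T&-bI_n\end{bmatrix},$$

show that the largest eigenvalue of $W_b$ is simple, and match its eigenvector with $z_b^\star$. It then remains to prove convergence of the symmetric flow, either by verifying a maximal Lyapunov function and invoking [5], or by solving the flow and extracting the asymptotics of the solution.

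Lemma 2 and inequality (7) replace all of the steps that follow the common beginning. The spectral analysis can be dropped because the quantity that we integrate is the excess loss itself, which is already known to be nonnegative, nonincreasing, and zero only at the minimizers. The argument does rely on the conserved imbalance being a scalar, and we make no claim about factorizations of higher rank.

## References

[1] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," in *Advances in Neural Information Processing Systems*, 2016, pp. 2973–2981.

[2] K. Kawaguchi, "Deep learning without poor local minima," in *Advances in Neural Information Processing Systems*, 2016, pp. 586–594.

[3] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Implicit regularization in matrix factorization," arXiv:1705.09280, 2017.

[4] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "On the stability of gradient flow dynamics for a rank-one matrix approximation problem," in *Proceedings of the American Control Conference*, 2018.

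[5] A. Vannelli and M. Vidyasagar, "Maximal Lyapunov functions and domains of attraction for autonomous nonlinear systems," *Automatica*, vol. 21, no. 1, pp. 69–80, 1985.

[6] W.-Y. Yan, U. Helmke, and J. B. Moore, "Global analysis of Oja's flow for neural networks," *IEEE Transactions on Neural Networks*, vol. 5, no. 5, pp. 674–683, 1994.

[7] K. Fukumizu, "Effect of batch learning in multilayer neural networks," in *International Conference on Neural Information Processing*, 1998.

[8] S. Tarmoun, G. França, B. D. Haeffele, and R. Vidal, "Understanding the dynamics of gradient flow in overparameterized linear models," in *International Conference on Machine Learning*, 2021.

[9] S. Martin, F. Bach, and G. Biroli, "Silent alignment in two-layer linear networks: A high-dimensional perspective," arXiv:2610.29864, 2026.

[10] H. Mohammadi, M. Tinati, S. Tu, M. Soltanolkotabi, and M. R. Jovanović, "Stability properties of gradient flow dynamics for the symmetric low-rank matrix factorization problem," arXiv:2411.15972, 2024.

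[11] K. Chen, D. Lin, and Z. Zhang, "Global convergence analysis of deep linear networks with a one-neuron layer," arXiv:2201.02761, 2022.

[12] J. Moon, "State-dependent Lyapunov analysis of rank-1 matrix factorization," arXiv:2604.26993, 2026.

[13] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," arXiv:1806.00900, 2018.

[14] M. D. Plumbley, "Lyapunov functions for convergence of principal component algorithms," *Neural Networks*, vol. 8, no. 1, pp. 11–23, 1995.

[15] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," arXiv:1607.07837, 2016.

[16] B. S. Mityagin, "The zero set of a real analytic function," *Mathematical Notes*, vol. 107, pp. 529–530, 2020.
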